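# An Optimal Pure Exploitation Algorithm for the Lagged Acquisition of Several Assets

Claude

*Autonomous unpublished manuscript*

We study multistage problems in which integer amounts of $d$ interacting assets are acquired under unknown distributions of prices and rewards. For one asset, Nascimento and Powell proved that an approximate dynamic programming algorithm learns optimal decisions while always acting greedily and sampling slopes only next to the state it visits. We extend their theorem to any number of assets with $L^\natural$-concave rewards, using $d$ sample slopes per period and no separability assumption. We also prove a regret bound of order $\sqrt N$ after $N$ iterations, which is tight in every parameter except possibly the horizon. The analysis shows that each greedy step solves the true problem exactly at perturbed prices, and that this perturbation does not grow when it is passed to the previous period.

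*Key words:* approximate dynamic programming; pure exploitation; stochastic approximation; discrete convex analysis

*MSC subject classification:* Primary: 93E35, 62L20; secondary: 90C39

## 1. Introduction

A firm buys an integer vector $x_t\in\{0,\dots,M_t\}^d$ of assets at Markovian prices $P_t$, for $t=0,\dots,T-1$. At time $T$ it receives a random reward $C_T$ that depends on its holdings. It seeks to maximize

$$\mathbb E\Big[-\sum_{t=0}^{T-1}P_t\cdot x_t+C_T\Big(\sum_{t=0}^{T-1}x_t\Big)\Big].\tag{1}$$

The basic example is $C_T(R)=\hat r\min(\hat D,R_1,\dots,R_d)$, in which each unit of the demand $\hat D$ needs one unit of every asset. The assets may be components of a product, capacity on consecutive legs of a route, or fuel and emission permits.

For $d=1$ this is the lagged asset acquisition problem of Nascimento and Powell [16]. Their ADP-lagged algorithm stores slopes of the value function, acts greedily, and updates the two slopes adjacent to the visited state. They prove that these slopes converge almost surely at recurrent states and that recurrent decisions are optimal [16, Theorems 6.1 and 6.2]. They give no rate.

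The direct extension to $d\ge2$ fails. Take $T=1$, $M_0=1$, prices $(1,1)$, reward $3\min(R_1,R_2)$, and zero initial slopes. The greedy decision is $(0,0)$. Both adjacent slopes are correctly estimated as zero, so the algorithm never moves, although $(1,1)$ is better. There are two further difficulties. Separately estimated slopes in several directions are generally not the slopes of any function, so there is no approximate value function to maximize. Also, an error that grew by a factor $d$ in each period would make the rate exponential in $T$.

Our algorithm, ADP-simplex, samples $d$ slopes along a monotone lattice path through the visited state. It takes a decision that satisfies the first-order optimality condition for the stored slopes, and it draws the path using the multipliers of that condition. With this choice, the error passed back to the previous period is at most the expected error of the entries about to be updated.

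Several lines of work are close to ours. Nascimento and Powell [17] allow vector controls under a technical condition, but the stored resource remains scalar. Powell et al. [18] analyze separable approximations in two-stage problems. Jiang and Powell [9] allow vector states, but require every state to be visited infinitely often. Real time dynamic programming [2] uses known distributions and optimistic initial values, and the Q-learning method of Jin et al. [10] uses exploration bonuses.

More recently, Liang et al. [12] and Maran et al. [14] proved $\sqrt N$ regret bounds without exploration for processes with exogenous dynamics. They need no concavity. However, they take the reward and the controlled dynamics as known, and they update values at all controlled states, or at a spanning set of them, after every sample path. Our rewards are unknown random functions, examined only around the current resource level. Stochastic approximation for $L^\natural$-convex and multimodular objectives has been studied for static decisions by Lim [13] and Zhang et al. [21]. Chen et al. [5] approximate $L^\natural$-convex dynamic programs with known distributions. Stochastic decomposition [8] treats continuous decisions and retains past samples. To our knowledge, the theorem of [16] has not previously been extended to nonseparable vector resources.

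The paper makes four contributions.

(a) We prove almost sure convergence of slopes and decisions for every $d$, for a class that includes (1) and capacitated serial supply chains. The theorem also covers ADP-lagged itself, under weaker stepsize conditions than in [16].

(b) We prove a finite-time regret bound. It allows state aggregation, and hence continuous prices and separable approximations. Under the finiteness assumptions of [16], the expected total regret of ADP-simplex over an infinite run is finite.

(c) We prove lower bounds that apply also to algorithms that explore.

(d) For (1), we give an implementation that never enumerates states or decisions.

Sections 2 and 3 describe the model and the algorithm. Section 4 collects the conditions used in the analysis, which is outlined in §5 and carried out in §6. Section 7 treats computation, and §8 concludes.

## 2. Problem formulation and model

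We first recall some discrete convex analysis from Murota [15, Chapter 7]. Write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $\vee,\wedge$ for the componentwise maximum and minimum. A function $f$ from an integer lattice to $\mathbb R\cup\{-\infty\}$ is *$L^\natural$-concave* if

$$f(p)+f(q)\le f\big((p-k\mathbf 1)\vee q\big)+f\big(p\wedge(q+k\mathbf 1)\big)\tag{2}$$

for all $p,q$ and all integers $k\ge0$. Examples are concave functions of one coordinate, concave functions of the difference of two coordinates, $\min(D,\min_{i\in S}p_i)$ for integer $D$, and nonnegative combinations of these. In one dimension, (2) is ordinary concavity.

An *edge* $a=(R,i)$ is the unit segment from $R-e_i$ to $R$. The slope of $f$ on it is $\nabla f(a)=f(R)-f(R-e_i)$. A *simplex* is the convex hull of integer points $u^0,\dots,u^d$ with $u^j=u^{j-1}+e_{\pi(j)}$ for some permutation $\pi$. The simplices triangulate $\mathbb R^d$, and each contains exactly one edge in each coordinate direction. For a function $v$ on edges and a simplex $\sigma$, the vector $v(\sigma)\in\mathbb R^d$ lists these $d$ values by direction.

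For $\theta\in[0,1)$, the point $\lfloor p+\theta\mathbf 1\rfloor$ is a vertex of every simplex containing $p$. The function

$$\tilde f(p)=\int_0^1 f(\lfloor p+\theta\mathbf 1\rfloor)\,d\theta\tag{3}$$

interpolates $f$ affinely on each simplex. We use the standard theorem that $\tilde f$ is a polyhedral concave function when $f$ is $L^\natural$-concave with finite domain [15, Chapter 7].

We now state the model. The postdecision resource vector $R_t$ lies in $\mathcal R_t$, the set of integer points of a full-dimensional polytope defined by integer bounds on coordinates and on differences of coordinates. This polytope is the union of a finite family $\Sigma_t$ of simplices. We set $\mathcal R_{-1}=\{0\}$.

In period $t<T$ we observe an exogenous state $W_t\in\mathcal W_t$ and a random reward function $C_t$. We then choose $R_t$ and earn $C_t(R_{t-1},R_t)$, where $-\infty$ marks infeasibility. At time $T$ we earn $C_T(R_{T-1})$. We assume the following.

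- Given the past, the law of $(W_t,C_t)$ depends only on $W_{t-1}$, and that of $C_T$ only on $W_{T-1}$.
- For $t<T$, $C_t$ is jointly $L^\natural$-concave with domain in $\mathcal R_{t-1}\times\mathcal R_t$. The function $C_T$ is $L^\natural$-concave with domain $\mathcal R_{T-1}$. Finite rewards are uniformly bounded.
- For each $u\in\mathcal R_{t-1}$, the set $\{y:C_t(u,y)>-\infty\}$ is nonempty and has $\ell_\infty$-diameter at most $M_t$, a positive integer. We put $M=\sum_{t<T}M_t$.

Problem (1) has $\mathcal R_t=\{0,\dots,M_0+\dots+M_t\}^d$ and $C_t(u,y)=-P_t\cdot(y-u)$ for $0\le y-u\le M_t\mathbf 1$.

For a serial supply chain with lost sales, let $R_i$ count the units that have passed stage $i$, so that $B\ge R_1\ge\dots\ge R_d\ge0$ for some bound $B$. Random capacities and demands bound $y_i-u_i$, transit lags give $y_{i+1}\le u_i$, and holding costs are convex in $y_i-y_{i+1}$. All these terms have the required form.

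The optimality equations are $U_T=C_T$ and

$$V_t^*(w,R)=\mathbb E[U_{t+1}(R)\mid W_t=w],\qquad U_t(u)=\max_y\{C_t(u,y)+V_t^*(W_t,y)\}.\tag{4}$$

Let $v_t^*(w,a)$ be the slope of $V_t^*(w,\cdot)$ on $a$. Let $L>0$ bound the absolute slopes of $U_1,\dots,U_T$. In (1), any bound on the slopes of $C_T$ will do, because the feasible purchases do not depend on $u$.

We partially order parallel edges by writing $(R,i)\preceq(R',i)$ if $R'_i-R_i\ge\max(0,R'_j-R_j)$ for all $j$. The following properties are proved in Appendix B.

**PROPOSITION 2.1.** *The functions $U_{t+1}$ and $V_t^*(w,\cdot)$ are $L^\natural$-concave. For $\sigma\in\Sigma_t$, the vector $v_t^*(w,\sigma)$ is a supergradient of $\tilde V_t^*(w,\cdot)$ at every point of $\sigma$. If $a\preceq a'$, then $v_t^*(w,a)\ge v_t^*(w,a')$.*

## 3. Algorithmic strategy

The algorithm stores a number $\bar v_t(w,a)$ for each *entry* $(w,a)$. Along with the resource vector, it carries a simplex that has this vector as a vertex.

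Consider period $t$, with reward $C$, stored slopes $\bar v=\bar v_t(W_t,\cdot)$, and incoming simplex $\sigma^-$. For $t=0$ we take $\sigma^-=\{0\}$. A *greedy pair* consists of a probability distribution $\mu$ on $\Sigma_t$ and a decision $y(u)$ for each vertex $u$ of $\sigma^-$. We require that each $y(u)$ be a vertex of every simplex in the support of $\mu$, and that

$$y(u)\ \text{ attains }\ G(u):=\max_y\{C(u,y)+\lambda\cdot y\},\qquad\text{where }\ \lambda=\sum_\sigma\mu(\sigma)\bar v(\sigma).\tag{5}$$

Thus the decision is optimal when assets are valued at an average of the slopes stored around that same decision. If $\bar v=\nabla\bar V$ for an $L^\natural$-concave $\bar V$, then $\lambda$ is a supergradient of $\bar V$ at $y(u)$. In that case $y(u)$ maximizes $C(u,\cdot)+\bar V$, which is the decision rule of [16]. The definition remains usable when no such $\bar V$ exists.

**PROPOSITION 3.1.** *A greedy pair exists for every real table $\bar v$.*

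The proof is in Appendix B. For fixed $y(\cdot)$ the conditions on $\mu$ are linear, so a pair can be found by a finite search. Any measurable selection may be used. Figure 1 states the algorithm. The exogenous sample paths of different iterations are independent.

> **Step 0.** Choose any initial slopes $\bar v^0$, and let $n=1$.
>
> **Step 1.** Put $R^n_{-1}=0$ and $\sigma^n_{-1}=\{0\}$.
>
> **Step 2.** For $t=0,\dots,T-1$:
>
> (a) Observe $(W^n_t,C^n_t)$. Find a greedy pair for $C^n_t$, $\bar v^{n-1}_t(W^n_t,\cdot)$ and $\sigma^n_{t-1}$.
>
> (b) Move to $R^n_t=y(R^n_{t-1})$. If $t\ge1$, record $\hat v^n_t(a)=\nabla G(a)$ for $a\in A^n_{t-1}$.
>
> (c) Draw $\sigma^n_t$ from $\mu$, and let $A^n_t$ be its set of $d$ edges.
>
> **Step 3.** Observe $\hat v^n_T(a)=\nabla C^n_T(a)$ for $a\in A^n_{T-1}$.
>
> **Step 4.** For $t<T$ and each *observed* entry $s=(W^n_t,a)$ with $a\in A^n_t$, set
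> $$\bar v^n_t(s)=(1-\alpha^n_t(s))\,\bar v^{n-1}_t(s)+\alpha^n_t(s)\,\hat v^n_{t+1}(a).$$
> Keep all other entries.
>
> **Step 5.** Level the table if desired. Replace $n$ by $n+1$ and return to Step 1.

FIGURE 1. ADP-simplex algorithm.

*Leveling* may raise any unobserved entry $(w,a)$ to the new value of an observed entry $(w,a')$ with $a\prec a'$. It may also lower it to the new value of an observed entry with $a'\prec a$. This includes the level projection of [20] used in [16], and follows its extension to partial orders in [9].

The draw in Step 2(c) occurs after the decision and only selects which nearby slopes to measure. Each reward function is examined at no more than $d+1$ incoming resource vectors, all within $\ell_\infty$-distance one of the actual vector.

## 4. Conditions for the analysis

Let $\mathcal G^n_t$ be the information available just before $A^n_t$ is drawn. Let $\mathcal F^n_t$ also contain that draw and the stepsizes $\alpha^n_t\in(0,1]$, which are chosen before period $t+1$ is revealed. Write $U^n_t$ for the realization of $U_t$ in iteration $n$, and $\eta^n_t=\bar v^n_t-v^*_t$ for the slope error. Define the *local error* and the *loss* by

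$$\varepsilon^n_t=\mathbb E\Big[\sum_{a\in A^n_t}|\eta^{n-1}_t(W^n_t,a)|\ \Big|\ \mathcal G^n_t\Big],$$

$$g^n_t=U^n_t(R^n_{t-1})-C^n_t(R^n_{t-1},R^n_t)-V^*_t(W^n_t,R^n_t)\ge0.$$

A decision is optimal exactly when its loss is zero. For $a\in A^n_t$ we split the sample slope as

$$\hat v^n_{t+1}(a)=v^*_t(W^n_t,a)+\xi^n_t(a)+b^n_t(a),\qquad b^n_t(a)=\hat v^n_{t+1}(a)-\nabla U^n_{t+1}(a).\tag{6}$$

By (4), given $\mathcal F^n_t$, the noise $\xi^n_t(a)$ has mean zero and lies in an interval of length $2L$. The bias $b^n_{T-1}$ is zero.

The analysis uses the decision rule only through two inequalities, with constants $\kappa\ge1$ and $\rho\ge0$.

**CONDITION 1 (C1).** $\mathbb E[g^n_t\mid\mathcal G^n_t]\le M_t(\varepsilon^n_t+\rho)$ for $0\le t<T$.

**CONDITION 2 (C2).** $\sum_{a\in A^n_{t-1}}|b^n_{t-1}(a)|\le\kappa\varepsilon^n_t+\rho$ for $1\le t<T$.

For ADP-simplex and ADP-lagged, $g^n_t$ is $\mathcal G^n_t$-measurable. The conditional expectation in (C1) and the tolerance $\rho$ are needed only in §7. Note that (C2) keeps all tables uniformly bounded, by backward induction on $t$.

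**LEMMA 4.1.** *ADP-lagged, with $A^n_t$ the edges adjacent to $R^n_t$, satisfies (C1) and (C2) with $\kappa=4$ and $\rho=0$.*

PROOF. Identify an edge with its right endpoint. Write $u=R^n_{t-1}$, $y=R^n_t$, $m=M_t$, and drop the other indices. The stored slopes $\bar v$ are nonincreasing. Since $y$ is greedy, $\bar v(y)\ge P$ if $y>u$, and $\bar v(y+1)\le P$ if $y<u+m$. The true slopes satisfy the same inequalities up to $\varepsilon$, so concavity gives (C1).

By [16, Equation (4) and the proof of Proposition 2.1], the sample slope on $r\in\{u,u+1\}$ and the slope $\nabla U_t(r)$ equal

$$P+(v(r+m)-P)^+-(P-v(r))^+$$

with $v=\bar v$ and $v=v^*$, respectively. If $r\in\{y,y+1\}$, the two versions of $(P-v(r))^+$ differ by at most $\varepsilon$. Otherwise $u\le r<y$. Then $\bar v(r)\ge\bar v(y)\ge P$ and $v^*(r)\ge v^*(y)\ge P-\varepsilon$, so the same bound holds. Likewise, either $r+m\in\{y,y+1\}$, or $\bar v(r+m)\le P$ and $v^*(r+m)\le P+\varepsilon$. Each of the at most two biases is therefore at most $2\varepsilon$ in absolute value. □

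Finally, let $\alpha_1,\alpha_2,\dots$ be the stepsizes at the successive observations of an entry. For almost sure convergence we assume that, almost surely on the event that there are infinitely many observations,

$$\sum_k\alpha_k=\infty\qquad\text{and}\qquad\sum_k\alpha_k^2\,1_{\{\alpha_k\log(k+1)>c\}}<\infty\quad\text{for every }c>0.\tag{7}$$

This covers the square summable stepsizes of [16]. It also covers stepsizes $\alpha_k=o(1/\log k)$ with divergent sum, which are familiar from classical stochastic approximation [11].

## 5. Sketch of the analysis

The main step is to prove (C1) and (C2) for ADP-simplex with $\kappa=1$. The vector $\lambda$ in (5) is a true supergradient plus an error $\eta$ with $\|\eta\|_1\le\varepsilon^n_t$. The algorithm therefore computes the exact decision and the exact sample slopes of problem (4) with $\eta\cdot y$ added to the objective. We show that this perturbation moves the slopes on a simplex by at most $\|\eta\|_1$ in total. Entries far from the visited state never enter the argument.

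Convergence then follows by backward induction. Vanishing bias in period $t$ makes the recurrent entries converge. This forces $\varepsilon^n_t\to0$, and hence vanishing bias in period $t-1$. For the rate, we sum the same relations over the iterations.

## 6. Convergence analysis

We verify the two conditions in §6.1 and prove the almost sure results in §§6.2 and 6.3. Sections 6.4 and 6.5 contain the upper and lower bounds on regret.

### 6.1. Propagation of errors

The next lemma is related to the bounded sensitivity of $L^\natural$-convex programs [22]. Its passage from monotonicity to an $\ell_1$ bound is in the spirit of Crandall and Tartar [6].

**LEMMA 6.1.** *Let $F(u,y)$ be $L^\natural$-concave with finite domain, and let $f_\eta(u)=\max_y\{F(u,y)+\eta\cdot y\}$. If $f_0$ is finite at the vertices of a simplex $\sigma$, then*

$$\|\nabla f_\eta(\sigma)-\nabla f_0(\sigma)\|_1\le\|\eta\|_1 .$$

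PROOF. Adding a linear function preserves (2). We may therefore change one coordinate of $\eta$ at a time and, exchanging the two problems if necessary, assume $\eta=ce_j$ with $c>0$. Put $h=f_\eta-f_0$.

Let $u,u'$ be vertices with $u\le u'+k\mathbf 1$, where $k\in\{0,1\}$. Let $y$ attain $f_\eta(u)$ and let $y'$ attain $f_0(u')$. By (2),

$$F(u,y)+F(u',y')\le F\big(u',(y-k\mathbf 1)\vee y'\big)+F\big(u,y\wedge(y'+k\mathbf 1)\big).$$

The $j$th coordinate of $(y-k\mathbf 1)\vee y'$ is at least $y_j-k$. Adding $cy_j$ to both sides gives

$$f_\eta(u)+f_0(u')\le f_\eta(u')+f_0(u)+ck,$$

that is, $h(u)\le h(u')+ck$. The case $k=0$ shows that $h$ is nondecreasing along $u^0,\dots,u^d$. Since $u^d=u^0+\mathbf 1$, the case $k=1$ then gives $\|\nabla h(\sigma)\|_1=h(u^d)-h(u^0)\le c$. □

**PROPOSITION 6.1.** *ADP-simplex satisfies (C1) and (C2) with $\kappa=1$ and $\rho=0$.*

PROOF. Fix $n,t$ and suppress these indices and $W^n_t$. Set

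$$\eta=\sum_\sigma\mu(\sigma)\big(\bar v(\sigma)-v^*(\sigma)\big).$$

Because the observed simplex is drawn from $\mu$, we have $\|\eta\|_1\le\varepsilon$.

Each $y(u)$ lies in every simplex in the support of $\mu$. By Proposition 2.1, it maximizes $V^*(y)-(\lambda-\eta)\cdot y$. The maximum value $c$ of this function does not depend on $u$. By (5), $y(u)$ also maximizes $C(u,y)+\lambda\cdot y$. Hence it maximizes their sum $F(u,y)+\eta\cdot y$, where $F=C+V^*$, and $f_\eta(u)=G(u)+c$ at all vertices of $\sigma^-$.

For $t\ge1$, the vector of sample slopes is therefore $\nabla f_\eta(\sigma^-)$. Since $f_0=U_t$, Lemma 6.1 gives (C2). Finally, let $y^*$ be optimal at $u=R^n_{t-1}$. Then

$$g=F(u,y^*)-F(u,y(u))\le\eta\cdot(y(u)-y^*)\le M_t\varepsilon,$$

which is (C1). □

### 6.2. Convergence of the slopes

**THEOREM 6.1.** *Suppose that the sets $\mathcal W_t$ are finite and that (7) holds. Run ADP-simplex from any initial table, with or without leveling, or run ADP-lagged. Then, almost surely, for every $t<T$:*

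(i) *$\bar v^n_t(s)\to v^*_t(s)$ for every entry $s$ that is observed infinitely often;*

(ii) *$\varepsilon^n_t\to0$.*

PROOF. We need the following bound on the noise, which is proved in Appendix B.

**LEMMA 6.2.** *Let $\alpha_k,\xi_k$ be the stepsize and noise at the $k$th observation of a fixed entry, and zero if there is no such observation. Almost surely, for every $\delta>0$ and all sufficiently large $m$,*

$$\Big|\sum_{k=m}^l\alpha_k\xi_k\Big|\le\delta+\delta\sum_{k=m}^l\alpha_k\qquad\text{for all }l\ge m .$$

We use backward induction on $t$. We may assume that $\max_{a\in A^n_t}|b^n_t(a)|\to0$. For $t=T-1$ the bias is zero, and for smaller $t$ this follows from (C2) and statement (ii) for $t+1$. Fix a sample point outside the exceptional null sets. Let $\mathcal S^*$ be the set of period-$t$ entries observed infinitely often. Eventually no other entry is observed.

*Part (i).* We prove $\limsup_n\eta^n_t(s)\le0$ for $s\in\mathcal S^*$ by induction downward through the finite partial order, with $w$ fixed. Suppose this holds for all entries of $\mathcal S^*$ above $s$, and fix $\delta>0$. For large $n$, their errors and all biases are at most $\delta$.

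Write $\eta^n=\eta^n_t(s)$, and put $\alpha^n=\xi^n=0$ when $s$ is not observed. If $s$ is observed, then $\eta^n=(1-\alpha^n)\eta^{n-1}+\alpha^n(\xi^n+b^n)$. Otherwise its value can increase only by copying that of an observed entry $s'$ above it. In that case $\eta^n\le\eta^n_t(s')\le\delta$, because $v^*_t(s)\ge v^*_t(s')$. In all cases, for large $n$,

$$\eta^n\le\max(\eta^{n-1},3\delta)+\alpha^n(\xi^n-2\delta).$$

Let $S(m,n)=\sum_{k=m}^n\alpha^k(\xi^k-2\delta)$. Iterating from a large index $n_0$ yields

$$\eta^n\le\max\Big\{\eta^{n_0-1}+S(n_0,n),\ 3\delta+\max_{n_0\le m\le n}S(m,n)\Big\}.$$

By Lemma 6.2, we may choose $n_0$ so that $S(m,n)\le\delta-\delta\sum_{k=m}^n\alpha^k$ for all $n\ge m\ge n_0$. By (7), the first term in the maximum tends to $-\infty$. The second is at most $4\delta$. As $\delta$ is arbitrary, $\limsup\eta^n\le0$. Reversing the signs and the order gives $\liminf\eta^n\ge0$.

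*Part (ii).* Let $p^n(s)$ be the probability, given $\mathcal G^n_t$, that $s$ is observed in iteration $n$. Then

$$\varepsilon^n_t=\sum_sp^n(s)\,|\eta^{n-1}_t(s)|.$$

The terms with $s\in\mathcal S^*$ tend to zero by Part (i). By the conditional Borel–Cantelli lemma [4, Corollary 5.29], almost surely $\sum_np^n(s)<\infty$ for every $s\notin\mathcal S^*$. The errors are bounded, so these terms also tend to zero. □

### 6.3. Optimality of the decisions

**THEOREM 6.2.** *Under the hypotheses of Theorem 6.1, $g^n_t\to0$ almost surely for every $t<T$. If each of $C_0,\dots,C_{T-1}$ has finitely many realizations, then almost surely all but finitely many decisions are optimal.*

PROOF. By (C1), $0\le g^n_t\le M_t\varepsilon^n_t\to0$. Under the additional hypothesis, the loss has finitely many possible values, so it is eventually zero. □

The additional hypothesis holds in (1) when prices have finite support. Theorems 6.1 and 6.2 of [16] are thus special cases of the two theorems above.

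### 6.4. Rate of convergence

Let $\mathrm{Reg}(N)$ be $N$ times the optimal expected profit, minus the expected profit of the first $N$ iterations. By (4) the losses telescope in expectation, so

$$\mathrm{Reg}(N)=\mathbb E\sum_{n\le N}\sum_{t<T}g^n_t .$$

We now allow arbitrary Borel spaces $\mathcal W_t$ and aggregated tables. For each period and each coordinate direction, partition the entries into at most $K$ measurable *cells*, and store one number per cell. Let $\gamma$ bound the oscillation of $v^*_t$ on every cell. The full table has $\gamma=0$ and $K=\max_t|\mathcal W_t||\mathcal R_t|$.

**THEOREM 6.3.** *Run ADP-simplex without leveling, with initial values in $[-L,L]$, and with stepsize $(T+1)/(T+k)$ at the $k$th observation of each cell.*

(i) *For every $N$,*

$$\mathrm{Reg}(N)\le16\,MdL\,T^{3/2}\sqrt{KN}+2MdT\gamma N.\tag{8}$$

*If Step 2 is replaced by a rule that observes one simplex per period and satisfies (C1) and (C2) with $\kappa=1$ and tolerance $\rho$, the bound increases by $2MT\rho N$.*

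(ii) *If $\gamma=0$ and every possible positive loss is at least $\Delta>0$, then*

$$\sup_N\mathrm{Reg}(N)\le8MdLTK+64M^2d^{T+1}L^2T^3K/\Delta .$$

The algorithm needs no knowledge of $N$, $L$, $\gamma$ or $\Delta$, since it can start from zero. The stepsize and the summation of its weights come from Jin et al. [10]. The truncation in part (ii) is in the spirit of [19]. An additive aggregation term appears for optimistic Q-learning in [7].

PROOF. Put $\alpha_k=(T+1)/(T+k)$ and $\alpha_{kj}=\alpha_j\prod_{l=j+1}^k(1-\alpha_l)$. By [10, Equation (4.2) and Lemma 4.1],

$$\sum_{j\le k}\alpha_{kj}=1,\qquad\sum_{j\le k}\alpha_{kj}^2\le\frac{2T}k,\qquad\sum_{k\ge j}\alpha_{kj}=1+\frac1T .$$

Fix a cell. Let $\xi_j,b_j$ be the noise and bias at its $j$th observation, and zero if there is none. Put $Z_k=\sum_{j\le k}\alpha_{kj}\xi_j$. The observation times are stopping times, so the $\xi_j$ are martingale differences. The Azuma–Hoeffding inequality gives $\mathbb P(|Z_k|>x)\le2e^{-kx^2/(4TL^2)}$. Hence, for $\zeta>0$,

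$$\sum_{k\ge1}\mathbb E(|Z_k|-\zeta)^+\le\int_\zeta^\infty\frac{8TL^2}{x^2}\,dx=\frac{8TL^2}{\zeta}.$$

At the first observation of the cell, the absolute error of the observed entry before updating is at most $2L$. By (6), at observation $k+1$ it is at most $\gamma+|Z_k|+\sum_{j\le k}\alpha_{kj}|b_j|$. For $\beta\ge0$, its excess over $\gamma+\zeta+\beta$ is therefore at most

$$(|Z_k|-\zeta)^++\sum_{j\le k}\alpha_{kj}(|b_j|-\beta)^+ .$$

Define

$$X_t(\tau)=\mathbb E\sum_{n\le N}\sum_{a\in A^n_t}\big(|\eta^{n-1}_t(W^n_t,a)|-\tau\big)^+,\qquad Q=2dL\min(K,N)+\frac{8dKTL^2}{\zeta}.$$

Summing over observations and cells gives

$$X_t(\gamma+\zeta+\beta)\le Q+\Big(1+\frac1T\Big)\,\mathbb E\sum_{n\le N}\sum_{a\in A^n_t}(|b^n_t(a)|-\beta)^+.\tag{9}$$

*Part (i).* Put $Y_t=X_t(0)+N\rho=\mathbb E\sum_{n\le N}(\varepsilon^n_t+\rho)$ for $t<T$, and $Y_T=0$. Taking $\beta=0$ in (9) and using (C2), we obtain

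$$Y_t\le Nd(\gamma+\zeta)+N\rho+Q+(1+1/T)Y_{t+1}.$$

Choose $\zeta=L\sqrt{8TK/N}$. Since $\min(K,N)\le\sqrt{KN}$, we have $Nd\zeta+Q\le8dL\sqrt{TKN}$. Also $\sum_{j=0}^{T-1}(1+1/T)^j\le2T$. Therefore

$$Y_t\le2T\big(8dL\sqrt{TKN}+Nd\gamma+N\rho\big).$$

By (C1), $\mathrm{Reg}(N)\le\sum_tM_tY_t$, which proves the claim.

*Part (ii).* For $t<T-1$ and $\tau\ge0$, (C2) and Jensen's inequality give

$$\sum_{a\in A^n_t}(|b^n_t(a)|-d\tau)^+\le(\varepsilon^n_{t+1}-d\tau)^+\le\mathbb E\Big[\sum_{a\in A^n_{t+1}}(|\eta^{n-1}_{t+1}(W^n_{t+1},a)|-\tau)^+\Bigm|\mathcal G^n_{t+1}\Big].$$

Set $\tau_{T-1}=\zeta$ and $\tau_t=\zeta+d\tau_{t+1}$, so that $\tau_t\le\zeta Td^{T-1}$. By (9), $X_{T-1}(\tau_{T-1})\le Q$ and $X_t(\tau_t)\le Q+(1+1/T)X_{t+1}(\tau_{t+1})$. Hence $X_t(\tau_t)\le2TQ$.

Choose $\zeta=\Delta/(2MTd^T)$, so that $M_td\tau_t\le\Delta/2$. Each loss is zero or at least $\Delta$, and so

$$g^n_t\le2(g^n_t-\Delta/2)^+\le2M_t(\varepsilon^n_t-d\tau_t)^+ .$$

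Applying Jensen's inequality again, $\mathrm{Reg}(N)\le2\sum_tM_tX_t(\tau_t)\le4MTQ$. Substituting for $Q$ finishes the proof. □

Two choices of cells are of particular interest. Cells that ignore the holdings of the other assets give a separable approximation. In (1) this has $K\le M\max_t|\mathcal W_t|$, and $\gamma$ measures the interaction between assets. Cells that group nearby prices give a guarantee for running on continuous prices while discretizing only the table, a practice used in the experiments of [16].

### 6.5. Lower bounds

**THEOREM 6.4.** *Let $T=1$.*

(i) *Fix $M,d,L,K$ and $N\ge K$. There is a family of instances of (1), with a common partition into $K$ cells per direction and $\gamma=0$, on which every algorithm has worst-case regret at least $MdL\sqrt{KN}/23$. This holds even if the algorithm sees each realized reward function in full.*

(ii) *Let $\mathcal R_0=\{0,\dots,B\}^d$ with $B\ge1$, and let $N\ge|\mathcal R_0|$. There is a family of instances with $|\mathcal W_0|=M=1$ and $L=2dB$ for which the following holds. Every algorithm that, after acting, sees the realized terminal reward at no more than $d+1$ points of its choice has worst-case regret at least*

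$$\frac1{40}\sqrt{|\mathcal R_0|N/(d+1)} .$$

Part (i) shows that the first term of (8) is tight simultaneously in $M,d,L,K$ and $N$. Part (ii) shows that the exponential dependence on $d$ of the full-table bound is unavoidable with this amount of feedback. On that family, free exploration can improve on (8) by a factor of at most $O(d^{5/2}B)$.

PROOF. We use the following form of Assouad's lemma, whose proof is recalled in Appendix B.

**LEMMA 6.3.** *Let $Q\ge m$ and $\delta=\sqrt{m/(8Q)}$. Draw $\omega$ uniformly from $\{-1,1\}^m$, and let coin $z$ have success probability $(1+\omega_z\delta)/2$. If a learner makes at most $Q$ adaptively chosen tosses and outputs $q\in[0,1]^m$, then*

$$\frac1m\sum_z\mathbb E\,|q_z-1_{\{\omega_z=1\}}|\ge\frac14 .$$

*Part (i).* Let $W_0$ be uniform on $K$ values and let all prices be $L/2$. Let $C_1(R)=L\sum_i\beta_iR_i$, where $\beta_i\in\{0,1\}$ is a toss of coin $(W_0,i)$. The true slopes in each direction depend only on $W_0$, so $\gamma=0$.

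Apply the lemma with $m=dK$ and $Q=dN$. In a given iteration, let $Mq_{(w,i)}$ be the expected purchase of asset $i$, given the history and $W_0=w$. The expected loss is

$$\frac{ML\delta}{2K}\sum_z\mathbb E\,|q_z-1_{\{\omega_z=1\}}|\ge\frac{MdL\delta}8 .$$

Sum over the iterations and use $8\sqrt8<23$.

*Part (ii).* With the convention $y_0=0$, put $H(y)=-\sum_{0\le i<j\le d}(y_i-y_j)^2$. We first show that $H+h$ satisfies (2) whenever $|h|\le1/2$.

In (2), put $x=(p-q-k\mathbf 1)^+$ and $x'=p-q-x$, with $x_0=x'_0=0$. If $x=0$ or $x'=0$, both sides involve the same two points. Otherwise the slack in (2) for $H$ is

$$2\sum_{i<j}(x_i-x_j)(x'_i-x'_j)\ge2 .$$

Indeed, $x$ and $x'$ are nonconstant integer vectors indexed by $0,\dots,d$, and their coordinates are nondecreasing functions of those of $p-q$. Every term is thus nonnegative, and the term for a largest and a smallest coordinate of $p-q$ is at least one. This slack absorbs $h$.

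Let $Z=\{z\in\mathcal R_0:z_1\text{ is odd}\}$, so that $|Z|\ge|\mathcal R_0|/3$. With one coin for each $z\in Z$, set

$$C_1(y)=H(y)+\sum_{z\in Z}(\beta_z-\tfrac12)1_{\{y=z\}} .$$

Its slopes are bounded by $d(2B-1)+1\le2dB$. In period $0$, draw $z$ uniformly from $Z$, allow only the decisions $z-e_1$ and $z$, and let $C_0(0,y)=-H(y)$ on these two points. The wrong decision loses $\delta/2$.

Each evaluation of $C_1$ reveals at most one toss. Apply the lemma with $m=|Z|$ and $Q=(d+1)N$, taking $q_z$ to be the probability of choosing $z$ when it is offered. The expected loss per iteration is at least $\delta/8$. The result follows from $8\sqrt{24}<40$. □

## 7. Computing the decisions

A finite search for a greedy pair can be expensive when $d$ is large. For problem (1), it can be replaced by ascent along the stored slopes. Assume that prices lie in $[0,L]^d$, enlarging $L$ if necessary.

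Fix a period. Write $m=M_t$, let $P$ be the price vector, and let $\bar u$ be the barycenter of $\sigma^-$. For $\rho>0$ put

$$h=\frac{\rho}{12d(d+1)L^2},\qquad J=\Big\lceil\frac{48d^2(d+1)mL^2}{\rho^2}\Big\rceil .$$

Start from $x^1=0$. For $j=1,\dots,J$, choose $\sigma^j\in\Sigma_t$ containing $\bar u+x^j$, which requires sorting $d$ fractional parts, and set

$$q^j=\bar v(\sigma^j)-P,\qquad x^{j+1}=\text{the projection of }x^j+hq^j\text{ onto }[0,m]^d.\tag{10}$$

Use $\hat v=J^{-1}\sum_j\bar v(\sigma^j)$ as the vector of sample slopes. Draw $j$ uniformly. Independently, draw $\theta$ uniformly from the interval $I=\{\theta\in[0,1):\lfloor\bar u+\theta\mathbf 1\rfloor=R_{t-1}\}$. Finally, set

$$R_t=\lfloor\bar u+x^j+\theta\mathbf 1\rfloor,\qquad\sigma_t=\sigma^j .$$

The decision $R_t$ is feasible and is a vertex of $\sigma_t$.

**THEOREM 7.1.** *In the setting of Theorem 6.3, this rule satisfies (C1) and (C2) with $\kappa=1$ and tolerance $\rho$. With $\rho=dL/\sqrt N$, it uses $O(d^2MN)$ table lookups per iteration and achieves*

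$$\mathrm{Reg}(N)\le18\,MdL\,T^{3/2}\sqrt{KN}+2MdT\gamma N .$$

PROOF. Each sample slope is a terminal slope or an average of stored slopes. The tables therefore stay in $[-L,L]$, and $|q^j_i|\le2L$.

We use two lemmas, proved in Appendix B. The first is a potential bound for projected ascent, of the kind used by Ahunbay [1]. The second is a form of the complete accretivity of Bénilan and Crandall [3].

**LEMMA 7.1.** *Let $\psi:[0,m]\to[-A,A]$ be nondecreasing and $\Lambda$-Lipschitz, and let it vanish somewhere. Then, for each $i$,*

$$-\frac1J\sum_jq^j_i\psi(x^j_i)\le\frac{Am}{hJ}+2\Lambda hL^2 .$$

**LEMMA 7.2.** *Let $V$ be $L^\natural$-concave with domain $\{0,\dots,B\}^d$. Let $p$ lie in a simplex $\sigma\subset[0,B]^d$, and let $\lambda$ be a supergradient of $\tilde V$ at $p'$. For every continuous nondecreasing $\phi$ with $\phi(0)=0$, applied componentwise,*

$$(\nabla V(\sigma)-\lambda)\cdot\phi(p-p')\le0 .$$

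Write $V=V^*_t(W_t,\cdot)$ and $\epsilon^j=\|\bar v(\sigma^j)-\nabla V(\sigma^j)\|_1$, so that $\varepsilon=J^{-1}\sum_j\epsilon^j$. Our parameters satisfy

$$d\Big(\frac{2m}{hJ}+6(d+1)hL^2\Big)\le\rho.\tag{11}$$

*Condition (C1).* Let $y^*$ be an optimal decision at $R_{t-1}$. By Proposition 2.1,

$$g\le(\nabla V(\sigma^j)-P)\cdot(y^*-R_t)\le m\epsilon^j+q^j\cdot(y^*-R_t).$$

Put $\psi_i(x)=\mathbb E_\theta\lfloor\bar u_i+x+\theta\rfloor-y^*_i$. This function is nondecreasing, is bounded in absolute value by $m$, and vanishes at $y^*_i-R_{t-1,i}$. It is $(d+1)$-Lipschitz, because $I$ has length $1/(d+1)$, or length one if $t=0$. Lemma 7.1 and (11) give $\mathbb E[g\mid\mathcal G]\le m(\varepsilon+\rho)$.

*Condition (C2).* Let $t\ge1$, and define the concave function

$$\Phi(u)=\max_{x\in[0,m]^d}\{-P\cdot x+\tilde V(u+x)\}.$$

On $\sigma^-$ it equals $\tilde U_t$. Indeed, rounding $u$ and $u+x$ with a common $\theta$ in (3) gives $\Phi\le\tilde U_t$. The reverse inequality holds at the vertices, and hence on $\sigma^-$ by concavity.

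Put $\lambda=\nabla U_t(\sigma^-)$, and choose $s\in\{-1,1\}^d$ with $(\hat v-\lambda)\cdot s=\|\hat v-\lambda\|_1$. Let $\delta=1/(3d+3)$. The point $u'=\bar u-\delta s$ is interior to $\sigma^-$, so $\lambda$ is a supergradient of $\Phi$ there. Let $x'$ attain $\Phi(u')$ and put $p'=u'+x'$. For all $y$ and all $x\in[0,m]^d$,

$$-P\cdot x+\tilde V(y)\le\Phi(y-x)\le-P\cdot x'+\tilde V(p')+\lambda\cdot(y-x-u').$$

Taking $x=x'$ shows that $\lambda$ is a supergradient of $\tilde V$ at $p'$. Taking $y=p'$ shows that $x'$ maximizes $(\lambda-P)\cdot x$ over $[0,m]^d$.

Let $\phi(z)=\max(-1,\min(1,z/\delta))$, and now put $\psi_i(x)=\phi(\delta s_i+x-x'_i)-s_i$. This function is nondecreasing, bounded by $2$ in absolute value, $(3d+3)$-Lipschitz, and zero at $x'_i$. Optimality of $x'$ implies $(\lambda_i-P_i)\psi_i\le0$ on $[0,m]$. Lemma 7.2 at $p=\bar u+x^j$ gives

$$\sum_i(\bar v(\sigma^j)-\lambda)_i\,\big(s_i+\psi_i(x^j_i)\big)\le\epsilon^j .$$

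Therefore

$$(\bar v(\sigma^j)-\lambda)\cdot s\le\epsilon^j-\sum_iq^j_i\psi_i(x^j_i).$$

Averaging over $j$ and using Lemma 7.1 and (11), we obtain $\|\hat v-\lambda\|_1\le\varepsilon+\rho$.

For $\rho=dL/\sqrt N$ we have $J=48(d+1)M_tN$, and each step reads $d$ entries. Theorem 6.3(i) gives the regret bound. □

## 8. Conclusions

Pure exploitation with local slope information learns optimal decisions for any number of assets when rewards are $L^\natural$-concave. The stored slopes need not be concave, optimistic, or even the slopes of a function. The reason is that the multipliers that justify a decision also identify the slopes whose errors matter.

Several questions remain open. We have not shown that the dependence on $T$ in (8) is optimal, and the constant in Theorem 6.3(ii) is exponential in $T$ when $d\ge2$. The rates concern ADP-simplex without leveling. For ADP-lagged we prove only almost sure convergence. Finally, general substitution between assets falls outside the $L^\natural$-concave class.

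## Appendix A. Summary of notation

- $\mathcal R_t$, $\Sigma_t$: resource vectors and simplices of period $t$.
- $V^*_t$, $U_t$: optimal postdecision and predecision values.
- $v^*_t$, $\bar v^n_t$, $\hat v^n_t$: true, stored and sample slopes.
- $\sigma^n_t$, $A^n_t$: observed simplex and its edges.
- $\eta^n_t$, $\xi^n_t$, $b^n_t$: slope error, noise and bias.
- $\varepsilon^n_t$, $g^n_t$: local error and loss.
- $L$, $M$: slope bound and sum of the decision ranges.
- $K$, $\gamma$: cells per period and direction, and aggregation error.

## Appendix B. Proofs

**Proof of Proposition 2.1.** Inequality (2) is preserved by sums and expectations. It is preserved by maximization over $y$, as one sees by applying it to two maximizing pairs $(u,y)$. Backward induction in (4) gives the first claim. The second holds because $\tilde V^*_t$ is concave and is affine on the full-dimensional set $\sigma$.

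For the third, let $(R,i)\preceq(R',i)$. Apply (2) with $p=R'$, $q=R-e_i$ and $k=R'_i-R_i$. The points on the right side are $R$ and $R'-e_i$, and rearranging gives the claim. □

**Proof of Proposition 3.1.** Let $\bar u$ be the barycenter of $\sigma^-$. The set $Y=\{y:\tilde C(\bar u,y)>-\infty\}$ is a polytope on which $\tilde C(\bar u,\cdot)$ is continuous and concave. It is nonempty, since it contains the average of any choice of feasible decisions at the vertices of $\sigma^-$. On $Y\times\operatorname{conv}\{\bar v(\sigma):\sigma\in\Sigma_t\}$, consider the correspondence

$$(y,\lambda)\mapsto\operatorname*{arg\,max}_{y'\in Y}\{\tilde C(\bar u,y')+\lambda\cdot y'\}\ \times\ \operatorname{conv}\{\bar v(\sigma):y\in\sigma\in\Sigma_t\}.$$

It has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(\bar y,\lambda)$. Write $\lambda=\sum_\sigma\mu(\sigma)\bar v(\sigma)$, with $\mu$ supported on simplices that contain $\bar y$.

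Put $u_\theta=\lfloor\bar u+\theta\mathbf 1\rfloor$ and $y_\theta=\lfloor\bar y+\theta\mathbf 1\rfloor$. For uniform $\theta$, the point $u_\theta$ is uniform on the vertices of $\sigma^-$. Comparing $\bar y$ with the average of maximizers in (5), and using concavity of $\tilde C$, we get

$$\int_0^1G(u_\theta)\,d\theta\le\tilde C(\bar u,\bar y)+\lambda\cdot\bar y=\int_0^1\big[C(u_\theta,y_\theta)+\lambda\cdot y_\theta\big]\,d\theta .$$

The last integrand never exceeds $G(u_\theta)$, so the two are equal for almost every $\theta$. For each vertex $u$, choose such a $\theta$ with $u_\theta=u$ and set $y(u)=y_\theta$. This point is a vertex of every simplex that contains $\bar y$. □

**Proof of Lemma 6.2.** The $\xi_k$ are martingale differences for the filtration stopped at the observation times, and the $\alpha_k$ are predictable. Fix a rational $\delta>0$ and put $c=\delta^2/(2L^2)$. Let $\alpha'_k=\alpha_k1_{\{\alpha_k\log(k+1)\le c\}}$.

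By (7), the martingale $\sum_k(\alpha_k-\alpha'_k)\xi_k$ has finite predictable quadratic variation almost surely. It therefore converges, and its increments over $[m,l]$ are eventually at most $\delta/2$ in absolute value.

Fix $m$ and put $\nu=4\log(m+1)/\delta$. For $k\ge m$ we have $\nu\alpha'_kL^2/2\le\delta$. By Hoeffding's lemma, for either sign,

$$\exp\Big(\nu\sum_{k=m}^l\alpha'_k(\pm\xi_k-\delta)\Big)$$

is a supermartingale in $l$. By the maximal inequality, the probability that the sum ever exceeds $\delta/2$ is at most $e^{-\nu\delta/2}=(m+1)^{-2}$. The Borel–Cantelli lemma shows that this happens for only finitely many $m$. Adding the two parts proves the lemma. □

**Proof of Lemma 6.3.** The two possible laws of a coin have relative entropy $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$. Let $Q_z$ count the tosses of coin $z$. By the chain rule and Pinsker's inequality, flipping $\omega_z$ changes the law of the history by at most $\delta\sqrt{2\mathbb E_\omega Q_z}$ in total variation. The expected errors in coordinate $z$ under these two laws sum to at least one minus this distance. Averaging over $\omega$ and $z$, and using Jensen's inequality, bounds the mean error below by $\frac12(1-\delta\sqrt{2Q/m})=\frac14$. □

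**Proof of Lemma 7.1.** Extend $\psi$ by constants outside $[0,m]$. Let $\Psi$ be its primitive that vanishes at a zero of $\psi$ in $[0,m]$. Then $0\le\Psi\le Am$ on $[0,m]$, and projection onto $[0,m]$ does not increase $\Psi$. Hence

$$\Psi(x^{j+1}_i)\le\Psi(x^j_i)+hq^j_i\psi(x^j_i)+2\Lambda h^2L^2 .$$

Sum over $j$ and divide by $hJ$. □

**Proof of Lemma 7.2.** Put $z=p-p'$, $z_0=0$ and $e_0=0$. First suppose that $\lambda=\nabla V(\sigma')$ for a simplex $\sigma'$ containing $p'$. By continuity of $\phi$, we may assume that $p$ and $p'$ are interior to their simplices and that the segment from $p'$ to $p$ meets no face of codimension two.

Each facet crossed by the segment has a normal $e_i-e_l$ with $0\le i,l\le d$, labeled so that $z_i>z_l$. Since $\tilde V$ is continuous and concave, its gradient jumps there by $-c(e_i-e_l)$ for some $c\ge0$. The inner product of this jump with $\phi(z)$ is $-c(\phi(z_i)-\phi(z_l))\le0$. Summing the jumps proves the claim in this case.

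A general supergradient at $p'$ is a convex combination of such gradients plus a vector $\nu$ with $\nu\cdot(y-p')\ge0$ on $[0,B]^d$. Then $\nu_iz_i\ge0$ for each $i$, and so $-\nu\cdot\phi(z)\le0$. □
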